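# A Data-Rate Theorem for Deterministic Consensus of Linear and Uncertain Nonlinear Agents over Jointly Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the communication data rate needed for consensus. We consider deterministic protocols that converge uniformly on a compact set of initial states and preserve the motion of agents that start in agreement. The network is uniformly jointly strongly connected, and its point-to-point or broadcast channels are switched on and off by an unknown signal from a known family. The decisive quantity is the long-run minimum cut $C$, with the traffic in both directions added.

For identical stabilizable linear agents that measure their own states, exponential consensus is possible if and only if $C$ exceeds the entropy of one agent. Apart from the case of equality, the same threshold governs controllable linear agents with bounded disturbances and fully actuated continuous maps on compact sets. For heterogeneous uncertain strict-feedback agents with bounded-input-bounded-state zero dynamics and noise-free outputs, the supremum of the output consensus rates is $C\ln 2/T$, where $T$ is the sampling period. Every smaller rate is achieved by extended state observers with growing gains, and the outputs converge to their exact initial average. The capacity $C$ can exceed the rate that any single agent receives.

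## 1. Introduction

Agents that cooperate over a digital network exchange finitely many symbols per step. For a single feedback loop the effect of this constraint is well understood. The channel rate must exceed the entropy of the plant, which for a linear plant is the sum of the logarithms of the moduli of the unstable eigenvalues (Nair & Evans, 2003; Tatikonda & Mitter, 2004). Topological entropy plays this role in nonlinear state estimation (Savkin, 2006). This paper proves the corresponding theorem for consensus.

Most results on consensus with limited data rate give sufficient conditions for particular encoders. Li, Fu, Xie, and Zhang (2011) showed that a three-level quantizer suffices for integrators on any connected undirected graph, with a convergence factor that tends to one as the network grows. Li and Xie (2012) treated double integrators. You and Xie (2011) and Meng, Li, and Zhang (2017) showed that a finite rate suffices for general linear agents under a simultaneous stabilizability condition. Kawan and Delvenne (2016) obtained exact rates when the coders see the states of all subsystems, and described the problem with a separate rate on each link as essentially open.

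Ran and Xie (2021) considered heterogeneous agents with unknown nonlinearities and disturbances. Using extended state observers (ESOs), they obtained practical output consensus with three quantization levels, provided the sampling period is small enough. They also noted that the minimum data rate for general linear agents is an open problem.

Three questions therefore remain. Firstly, what is the minimum data rate for general linear agents, and which property of the network determines it? Secondly, since a small alphabet can be bought by fast sampling, how many bits per second do uncertain nonlinear agents need for a prescribed convergence speed? Thirdly, what changes when channels fail unpredictably, as they do under denial-of-service attacks?

We answer these questions for uniformly jointly strongly connected networks and for the deterministic protocols defined in Section 2. The contributions are threefold.

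i) For identical stabilizable linear agents, exponential consensus is possible exactly when the two-way minimum cut $C$ exceeds the entropy of one agent. We also find the threshold for each convergence factor, and treat persistent disturbances and fully actuated nonlinear maps (Theorems 1–3).

ii) For the agents of Ran and Xie (2021), the optimal output consensus rate is $C\ln2/T$. It does not depend on the order or on the uncertainty. With growing observer gains and noise-free outputs, the consensus is exact (Theorem 4).

iii) These thresholds are achieved when the channels are switched adversarially within a known family. Senders need neither advance knowledge nor acknowledgements (Lemma 4).

The earlier protocols let each agent reconstruct the states of its neighbours. Ours only *test whether the states still agree* at the current resolution, and apply a correction when the test fails. A test can use the channels across a cut in either direction, which makes it cheaper than reconstruction.

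Several ingredients come from other fields. Testing equality and falling back on failure is a device from Byzantine agreement (Liang & Vaidya, 2011). Equality testing on fixed networks, its cut bound, and its connection with Behrend (1946) and Ruzsa and Szemerédi (1978) are studied by Alon, Efremenko, and Sudakov (2017), and for broadcast channels by Esperet and Raymond (2025). Our code for a fixed network, Lemma 3, is a classical form of a construction of Vrana and Christandl (2017), and we do not claim it as new.

## 2. Problem Formulation

### 2.1 Notation

The logarithm $\log$ has base 2, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_1$ is the first coordinate vector. We write $\operatorname{sat}(v)=\operatorname{sign}(v)\min\{1,|v|\}$. In proofs, $M$ is a constant that may change from line to line. It never depends on time, the initial states, the disturbances or the switching signal.

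For a matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and for $\gamma\in(0,1]$, define
$$H_\gamma(A)=\sum_{l=1}^n\log\max\{1,|\lambda_l|/\gamma\}.$$
The entropy of $A$ is $H_1(A)$.

### 2.2 Communication Graph

The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and $\mathcal E$ is a finite set of channels. Channel $c$ has one sender, one or more other agents as receivers, and an alphabet of $q_c\ge2$ symbols. Deliberate silence counts as a symbol. Put $R_c=\log q_c$, and let $\mathcal V_c$ consist of the sender and the receivers.

At step $k$ a set $\sigma(k)\subseteq\mathcal E$ of channels is active. All receivers of an active channel get its symbol, and all receivers of an inactive channel see an erasure. The sender is not told which occurred. The signal $\sigma$ is unknown, but lies in a known nonempty family $\Sigma$ that is closed under $\sigma(\cdot)\mapsto\sigma(\cdot+1)$.

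A *cut* is a nonempty proper subset $S\subset\mathcal V$. Channel $c$ *crosses* $S$ if $\mathcal V_c$ meets both $S$ and its complement. Define
$$\Gamma(k)=\min_{\sigma\in\Sigma}\ \min_S\ \sum_{t=0}^{k-1}\ \sum_{c\in\sigma(t),\ c\text{ crosses }S}R_c,\qquad C=\lim_{k\to\infty}\frac{\Gamma(k)}k. \tag{1}$$
The limit exists because $\Gamma$ is superadditive.

**Assumption A1.** There is $\tau_0$ such that, for every $\sigma\in\Sigma$, the sender-to-receiver arcs active during any $\tau_0$ consecutive steps form a strongly connected digraph.

In particular $C>0$. Put $\tau=(N-1)\tau_0$. If every agent sends 1 as soon as it holds or has received a 1, then after $\tau$ steps everyone knows the OR of the initial bits. Hence a designated agent can *announce* one bit to everyone in $\tau$ steps.

In Ran and Xie (2021), each agent broadcasts one of $q$ symbols to its neighbours in a fixed connected undirected graph $\mathcal G$. In that case
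$$C=\kappa(\mathcal G)\log q, \tag{2}$$
where $\kappa(\mathcal G)\ge2$ is the minimum, over all cuts, of the number of agents with a neighbour on the other side.

### 2.3 Problem Statement

A *protocol* is a deterministic causal rule for each agent that gives unique trajectories. The symbols sent at step $k$ may depend on the agent's own measurements so far and on what it received before step $k$. Its input may also depend on what it receives at step $k$. The rules may use the agent's index, a common clock, and the description $(\mathcal E,\Sigma)$. No other structure is imposed.

We first consider the linear agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(0)\in\mathcal X, \tag{3}$$
where $\mathcal X\subset\mathbb R^n$ is compact with nonempty interior. A protocol achieves *consensus with factor* $\gamma$ if there is $M$ such that, for all initial states, all $\sigma\in\Sigma$ and all $i,j,k$:

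- **(P1)** $\|x_i(k)-x_j(k)\|\le M\gamma^k$;
- **(P2)** if all agents start at the same point $x$, then $\|x_i(k)-A^kx\|\le M\gamma^k$.

*Exponential consensus* means consensus with some factor $\gamma<1$. A run with equal initial states is called *unanimous*.

**Remark 1.** Without (P2), each agent could steer itself to zero with no communication. Meng et al. (2017) also exclude this trivial solution. Condition (P2) holds whenever the inputs vanish in unanimous runs. This is so for protocols driven by differences of decoded states with identical, identically initialized encoders.

The second class consists of the strict-feedback agents of Ran and Xie (2021), which they transform into the normal form
$$\dot\varrho_i=A_0\varrho_i+B_0[F_i(\varrho_i,z_i,\omega_i)+u_i],\qquad \dot z_i=Z_i(\varrho_i,z_i,\omega_i),\qquad y_i=\varrho_{i1}. \tag{4}$$
Here $(A_0,B_0)$ is a chain of $r$ integrators, $F_i$ and $Z_i$ are unknown $C^1$ functions, and agent $i$ measures only $y_i$. Step $k$ of the network occurs at time $kT$. The initial state $(\varrho_i(0),z_i(0))$ lies in a compact set $\mathcal X\times\mathcal Z_i$, where $\mathcal X$ contains $\{v\mathbf e_1:v\in I\}$ for an interval $I$ of positive length.

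**Assumption A2.** The disturbances are $C^1$, and $\omega_i$ and $\dot\omega_i$ are bounded by a fixed constant.

**Assumption A3.** The zero dynamics are bounded-input-bounded-state stable. That is, for every $b$ there is $b'$ such that $z_i(0)\in\mathcal Z_i$ and $\|\varrho_i\|,\|\omega_i\|\le b$ on $[0,t]$ imply $\|z_i\|\le b'$ on $[0,t]$.

A protocol achieves *output consensus with rate* $\alpha>0$ if there is $M$ such that, for all admissible initial states, disturbances and switching signals:

- **(P1′)** $|y_i(t)-y_j(t)|\le Me^{-\alpha t}$;
- **(P2′)** if $\varrho_i(0)=v\mathbf e_1$ for all $i$, then $|y_i(t)-v|\le Me^{-\alpha t}$.

## 3. Consensus Under Full Information

In this section each agent knows its model and measures its own state. The lower bounds rest on a standard splicing argument from communication complexity.

For a given $k$, fix $\sigma$ and $S$ attaining $\Gamma(k)$, and fix any disturbances. The *record* of a run is the list of symbols delivered before step $k$ on channels crossing $S$. There are at most $2^{\Gamma(k)}$ records.

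**Lemma 1.** *Suppose two runs have the same record. Form a third run by taking the initial states in $S$ from the first run and the other initial states from the second. Up to step $k$, each agent has the same state trajectory as in the run from which its initial state was taken.*

**Proof.** Use induction on the step. If all local histories so far are as claimed, each agent sends what it sent in its original run. A receiver on the sender's side then gets what it got originally. So does a receiver on the other side, because the channel crosses $S$ and the records agree. ∎

We next construct the equality test. A hypergraph $\mathcal H$ on $\mathcal V$ is a finite multiset of subsets of size at least two. Its *connectivity* is the minimum number of hyperedges crossing a cut.

**Lemma 2** (Vrana & Christandl, 2017, Theorem 3 of the arXiv version, based on Lovász, Saks, & Schrijver, 1989). *If $\mathcal H$ has connectivity $\kappa\ge1$, there are vectors $g_e\in\mathbb Z^{|\mathcal H|-\kappa}$, $e\in\mathcal H$, such that any $|\mathcal H|-\kappa$ of them are linearly independent, and $g_e^{\rm T}g_{e'}=0$ whenever $e\cap e'=\emptyset$.*

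**Lemma 3.** *Let $\mathcal H$ have connectivity $\kappa\ge1$. For all large $p$ there are a set $\mathcal W$ with $\log|\mathcal W|\ge\kappa p-O(\sqrt p)$ and maps $\varphi_e:\mathcal W\to\{0,1\}^p$ with the following property. If $Y_1,\dots,Y_N\in\mathcal W$ satisfy $\varphi_e(Y_i)=\varphi_e(Y_j)$ whenever $i,j\in e$, then $Y_1=\dots=Y_N$.*

**Proof.** Let $G$ be the Gram matrix of the vectors in Lemma 2. It is integral and positive semidefinite, and its kernel has dimension $\kappa$. A nonzero kernel vector has fewer than $\kappa$ zero entries. Every agent lies in at least $\kappa$ hyperedges, so a kernel vector is determined by its entries on the hyperedges containing any one agent.

Assign each nonzero term $G_{ee'}y_ey_{e'}$ to an agent in $e\cap e'$. This gives
$$y^{\rm T}Gy=\sum_iQ_i(y),$$
where $Q_i$ is an integral quadratic form involving only hyperedges that contain $i$. For a matrix $Y$, let $Q_i(Y)$ be the sum of $Q_i$ over its columns.

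Let the columns of an integer matrix $U$ be a basis of $\ker G$. Consider the $2^{\kappa m^2}$ matrices $Y=UX$ with $X\in\{0,\dots,2^m-1\}^{\kappa\times m}$. The tuple $(Q_i(Y))_i$ takes $2^{O(m)}$ values, so it is constant on a subset $\mathcal W$ of size at least $2^{\kappa m^2-O(m)}$. These constant values sum to zero. Each row of $Y$ takes at most $2^{m^2+O(m)}$ values. Choose $m=\sqrt p-O(1)$ so that each row fits into $p$ bits, and let $\varphi_e(Y)$ encode row $e$.

Under the hypothesis there is a matrix $Y^*$ whose row $e$ equals row $e$ of $Y_i$ for every $i\in e$. Hence
$$\operatorname{tr}(Y^{*\rm T}GY^*)=\sum_iQ_i(Y^*)=\sum_iQ_i(Y_i)=0 .$$
Thus the columns of $Y^*$ lie in $\ker G$. They agree with those of $Y_i$ on all hyperedges containing $i$, so $Y_i=Y^*$. ∎

This code depends on the hypergraph, which under switching is unknown when transmission starts. We therefore design each code for the network of the time frame that has just ended, and queue its packets. The arrivals to each queue are then bounded by its own past service, which keeps the backlog bounded for every switching signal. Erasures are handled by list decoding (Elias, 1957) and a short exchange in the manner of Orlitsky (1990).

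**Lemma 4.** *Suppose A1 holds and $0<a<C$. For every sufficiently large $\ell$ there is a procedure of $\ell$ steps after which all agents know whether their strings of $\lceil a\ell\rceil$ bits are all equal. It is correct for every $\sigma\in\Sigma$ and every starting time.*

**Proof.** Fix $a'\in(a,C)$ and put $\bar R=\max_cR_c$. For positive integers $P,D,J$, let
$$P'=P+1+\bar R,\qquad \kappa=\lfloor a'D/P'\rfloor-|\mathcal E|.$$
Choose $P$, then $D$, then $J$ so large that $\kappa\ge1$ and
$$\frac{J\kappa P}{(J+|\mathcal E|\kappa P\tau)D}>a. \tag{5}$$
These constants are now fixed, and an integer $s$ will tend to infinity.

A *slot* consists of $s$ data steps. After each slot, a designated receiver of each channel announces how many of these steps were active. This takes $O(\log s)$ steps. A *frame* consists of $D$ slots with their announcements, and the procedure has $J$ frames. A *packet* has $p=Ps$ bits. Channel $c$ earns *credit* $R_c$ at each active data step.

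*Step 1: the codes.* Let $w_{cf}$ be the credit of channel $c$ in frame $f$, and put
$$\mu_{cf}=\lfloor w_{cf}/(P's)\rfloor\le D.$$
At the end of frame $f$, everyone knows the hypergraph $\mathcal H_f$ that contains $\mu_{cf}$ copies of $\mathcal V_c$ for each $c$. For large $s$, the credit across any cut in one frame is at least $\Gamma(Ds)-O(\log s)\ge a'Ds$. So $\mathcal H_f$ has connectivity at least $\kappa$.

Only finitely many hypergraphs can occur. By Lemma 3, each has a code for strings of one common length $\kappa Ps-o(s)$, which we take to be at most $\kappa Ps$. Each agent splits its input into $J$ blocks of this length. At the end of frame $f$, agent $i$ encodes block $f$ as a codeword $Y_i$ for $\mathcal H_f$. For each copy $e$ of $\mathcal V_c$, the sender $i$ of $c$ appends the packet $\varphi_e(Y_i)$ to the queue of $c$.

*Step 2: transmission.* Put $L=JD+P+1$. For each channel $c$, assign to every possible packet a word of $JDs$ channel symbols, indexed by the data steps. We require that no $L+1$ of these words agree on a set of $(p+s)/R_c$ or more positions. Independent uniform words violate this with probability at most
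$$2^{JDs}\,2^{p(L+1)}\,2^{-(p+s)L}=2^{-s}<1,$$
so a suitable assignment exists. Fix one.

Throughout a slot, the sender transmits the current positions of the word of its oldest undelivered packet, if there is one. A packet is declared *delivered* at the end of the first slot in which its accumulated credit reaches $p+s$. Each packet therefore uses less than $P's$ credit. Everyone can follow all queues from the announced counts.

For a delivered packet, the receivers share a list of at most $L$ candidates. After frame $J$, the designated receiver announces at most $L^2$ bit positions that distinguish the candidates, and the sender announces those bits. The receivers then know the packet exactly. The number of packets is bounded independently of $s$, so this takes $O(\log s)$ steps in total.

*Step 3: the backlog.* Fix $c$. Let $g$ be the last frame containing a slot that starts with an empty queue. It exists because the queue is empty in frame 1. All packets of blocks before $g$ are delivered. In frames $g+1,\dots,J$ the channel is always busy, so it delivers at least
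$$\Big\lfloor\sum_{f>g}\frac{w_{cf}}{P's}\Big\rfloor\ge\sum_{f>g}\mu_{cf}$$
further packets. Hence at most $\mu_{cg}\le D$ packets remain undelivered on $c$. Altogether, at most $|\mathcal E|D$ blocks have an undelivered packet.

*Step 4: the decision.* Agent 1 announces its own copy of each such block, and the others compare it with theirs. This takes at most $|\mathcal E|D\kappa Ps\tau$ steps. For every other block, each receiver $j$ compares each packet $\varphi_e(Y_i)$ with $\varphi_e(Y_j)$. The agents then compute the OR of their mismatch flags. By Lemma 3, it is zero exactly when all inputs are equal.

The procedure tests $J\kappa Ps-o(s)$ bits in at most $(J+|\mathcal E|\kappa P\tau)Ds+O(\log s)$ steps. Take the largest $s$ for which this fits into $\ell$ steps, pad the inputs and the time, and apply (5). ∎

The next lemma turns the test into agreement on real numbers.

**Lemma 5.** *Suppose A1 holds. Let $a_1,\dots,a_n>0$ satisfy $\sum_la_l<C$, and let $\delta\in(0,1]$. Agent $i$ holds $v_i\in[-v_{\max},v_{\max}]^n$. Let $\bar v_l$ be the mean of the $l$th coordinates, and let $d_l=\max_{i,j}|v_{il}-v_{jl}|$. There are a constant $M$ and a procedure by which agent $i$ generates $\xi_i(k)\in\mathbb R^n$ as follows. In each run there are $k_l\in\mathbb N\cup\{\infty\}$ and $\nu_l\in\mathbb R$, common to all agents, such that*

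- *$|\nu_l-\bar v_l|\le\delta d_l$;*
- *for $k<k_l$, $\xi_{il}(k)=v_{il}$ and $d_l\le M2^{-a_lk}$;*
- *for $k\ge k_l$, $\xi_{il}(k)=\nu_l$.*

*In a refining version, $\nu_l$ is replaced by a common sequence $\nu_l(k)$ that obeys the same bound and converges to $\bar v_l$.*

**Proof.** Choose $a$ with $\sum_la_l<a<C$, and divide time into stages of $\ell$ steps. In each stage, give coordinate $l$ an interval of $\tau+\lceil(a_l\ell+2)/a\rceil$ steps. For large $\ell$ these intervals fit into the stage. By Lemma 4, each allows one announcement and an equality test on $Q+1$ values, where $Q=\lceil2^{a_l\ell}\rceil$.

Fix $l$ and put $\Delta_b=2v_{\max}Q^{-b}$. Then $d_l\le\Delta_0$. Suppose $d_l\le\Delta_b$ at the start of stage $b$. Agent 1 announces an offset $o\in\{0,1/2\}$ for which $v_{1l}/\Delta_{b+1}-o$ is at distance at least $1/4$ from the integers. The integers
$$n_i=\lfloor v_{il}/\Delta_{b+1}-o\rfloor$$
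differ by at most $Q$. They are therefore equal exactly when they are equal modulo $Q+1$, and the agents test this.

If the test succeeds, then $d_l\le\Delta_{b+1}$ and the agents continue. If all tests succeed, then $d_l=0$, and we take $k_l=\infty$ and $\nu_l=\bar v_l$.

If the test fails in stage $b$, the choice of offset gives
$$\Delta_b/(4Q)\le d_l\le\Delta_b .$$
Put $\beta=\lceil4Q/\delta\rceil$ and $h=\Delta_b/\beta$, so that $h\le\delta d_l$. The integers $m_j=\lfloor v_{jl}/h\rfloor$ differ by at most $\beta$. Each agent announces $m_j$ modulo $2\beta+1$, and everyone recovers all the $m_j$ by comparison with its own. This takes a number $b_1$ of stages that does not depend on $b$.

Set $\nu_l=(h/N)\sum_jm_j$ and $k_l=(b+1+b_1)\ell$. Then $|\nu_l-\bar v_l|\le h$. For $k<k_l$,
$$d_l\le\Delta_b\le2v_{\max}2^{a_l\ell(1+b_1)}2^{-a_lk}.$$

In the refining version, the agents go on to announce the binary digits of $v_{jl}/h-m_j$ in turn. They update the mean simultaneously after each round of digits. ∎

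We can now state the data-rate theorem.

**Theorem 1.** *Consider the agents (3) under A1, and let $\gamma\in(0,1)$.*

*(a) Consensus with factor $\gamma$ requires $C\ge H_\gamma(A)$.*

*(b) Suppose $C>H_\gamma(A)$ and every eigenvalue of modulus at least $\gamma$ is controllable. For each $\delta\in(0,1]$ there are a protocol and constants $M$ and $\theta\in(0,1)$ with the following property. In every run there is $\nu\in\mathbb R^n$ such that*
$$\|\nu-\bar x\|\le\delta d,\qquad \|x_i(k)-A^k\nu\|+\|u_i(k)\|\le Md^\theta\gamma^k, \tag{6}$$
*where $\bar x$ is the mean of the initial states and $d=\max_{i,j}\|x_i(0)-x_j(0)\|$. In particular, (P1) and (P2) hold.*

*(c) If $(A,B)$ is stabilizable, exponential consensus is possible if and only if*
$$C>H_1(A).$$

**Proof.** (a) Let $E_u$ be the real invariant subspace of the eigenvalues of modulus at least $\gamma$, and let $m=\dim E_u$. We may assume $m\ge1$. Choose an $m$-dimensional ball $\mathcal B\subset\mathcal X$ parallel to $E_u$.

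Suppose the unanimous runs from $x,x'\in\mathcal B$ have the same record. Apply (P1) to the spliced run of Lemma 1, and (P2) to the two original runs. This gives
$$\|A^k(x-x')\|\le3M\gamma^k .$$
Thus $A^k\mathcal B$ is covered by at most $2^{\Gamma(k)}$ balls of radius $3M\gamma^k$. Comparing $m$-dimensional volumes yields
$$|\det(A|_{E_u})|^k\le M\,2^{\Gamma(k)}\gamma^{mk}.$$
Take logarithms, divide by $k$, and let $k\to\infty$.

(b) Let $\psi_1,\dots,\psi_n$ be a real Jordan basis, indexed so that $\|A^k\psi_l\|=O(\rho^k)$ for every $\rho>|\lambda_l|$. Choose $a_l>\log\max\{1,|\lambda_l|/\gamma\}$ with $\sum_la_l<C$. Then choose $K$, $\theta\in(0,1)$ and $\gamma_1<\gamma$ such that $A+BK$ has spectral radius below $\gamma_1$ and
$$|\lambda_l|\,2^{-(1-\theta)a_l}<\gamma_1\quad\text{for all }l.$$

Apply Lemma 5 to the coordinates of $x_i(0)$ in this basis, and regard $\xi_i$ and $\nu$ as vectors expressed in it. Reducing $\delta$ by a factor that depends only on the basis gives the first inequality in (6). Moreover,
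$$|\xi_{il}(k)-\nu_l|\le2\min\{d_l,M2^{-a_lk}\}\le Md^\theta2^{-(1-\theta)a_lk}.$$
Hence $\|A^k(\xi_i(k)-\nu)\|\le Md^\theta\gamma_1^k$. Use the input
$$u_i(k)=K\big(x_i(k)-A^k\xi_i(k)\big). \tag{7}$$
The error $\tilde x_i(k)=x_i(k)-A^k\nu$ satisfies $\|\tilde x_i(0)\|\le2d\le Md^\theta$ and
$$\tilde x_i(k+1)=(A+BK)\tilde x_i(k)-BKA^k(\xi_i(k)-\nu).$$
It follows that $\|\tilde x_i(k)\|\le Md^\theta\gamma_1^k$. By (7), the same bound holds for $u_i$.

(c) If $C>H_1(A)$, part (b) applies for $\gamma$ close to 1. Conversely, if $A$ has an eigenvalue of modulus at least 1, then $H_\gamma(A)>H_1(A)$ for every $\gamma<1$, and part (a) gives the strict inequality. Otherwise $H_1(A)=0<C$. ∎

**Remark 2.** Suppose that in unanimous runs all agents broadcast the same $q$-ary symbols, as they do for the protocols in Remark 1. There are then at most $q^k$ records of such runs, and the proof of (a) gives $\log q\ge H_\gamma(A)$. By (2), these protocols need at least $\kappa(\mathcal G)\ge2$ times the threshold rate, on every connected undirected graph.

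**Remark 3.** In general one cannot take $\delta=0$ in (6). To see this, fix all initial states except that of one agent $j\ne i$. Then $x_i(k)$ is determined by the symbols that agent $i$ receives, and the volume argument forces its incoming rate to be at least $H_\gamma(A)$. That rate can be less than $C$. Learning the exact average at full speed is a sum-computation problem of the kind studied by Zhou and Sun (2026).

The protocol (7) communicates only about the initial states. The same threshold applies when disturbances keep separating the agents and the inputs must stay off while the agents are close.

**Theorem 2.** *Suppose A1 holds and $(A,B)$ is controllable. Add to (3) unknown disturbances $w_i(k)$ in a known ball $\mathcal D$ centred at zero, and fix $\delta>0$. If $C>H_1(A)$, there are $\ell$, $M$ and a protocol such that*

- *$\|x_i(k)-x_j(k)\|+\|u_i(k)\|\le M$ for all $i,j,k$;*
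- *all inputs vanish at step $k$, unless two agents were at least $\delta$ apart at some step in $[k-2\ell,k]$.*

*If $C<H_1(A)$, no such protocol exists.*

**Proof.** With zero disturbances, such a protocol satisfies (P1) and (P2) with $\gamma=1$. The proof of Theorem 1(a) is valid for $\gamma=1$ and gives $C\ge H_1(A)$.

For sufficiency, use real Jordan coordinates. Choose $h$ so that a difference of at least $h/4$ in one coordinate implies a distance of at least $\delta$. Choose $K$ with $A+BK$ nilpotent. There is a box $\Omega$ with sides $\max\{1,|\lambda_l|\}^\ell2^{o(\ell)}$ that contains the three sets
$$\mathcal X,\qquad A^\ell[0,h]^n+\sum_{j<\ell}A^j\mathcal D,\qquad \sum_{j<n}(A+BK)^j\mathcal D.$$
Any translate of $\Omega$ meets at most $2^{\ell H_1(A)+o(\ell)}$ cubes of a grid of side $h$.

The protocol runs in cycles. A cycle starts at a step $k_0$ with a commonly known point $\zeta$ such that $x_i(k_0)\in\zeta+\Omega$ for all $i$. Initially $\zeta=0$. For $\ell$ steps the inputs are zero. During these steps agent 1 announces a grid offset for each coordinate, as in Lemma 5, and the agents test whether the states $x_i(k_0)$ lie in the same cube. Lemma 4 permits this for large $\ell\ge n$.

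If the test succeeds, the next cycle starts at once, with $\zeta$ replaced by $A^\ell$ times the lower corner of that cube.

If it fails, two agents were at least $\delta$ apart at step $k_0$. Each agent then applies $u_i(k)=K(x_i(k)-A^{k-k_0}\zeta)$ for $n$ steps, and the next cycle starts with $A^{\ell+n}\zeta$.

In both cases the choice of $\Omega$ restores the starting condition. Within a cycle, $x_i(k)-A^{k-k_0}\zeta$ is bounded by a constant independent of the cycle. Both claims follow. ∎

Next, let $f:\mathcal X\to\mathcal X$ be continuous on a compact set $\mathcal X\subset\mathbb R^n$, with topological entropy $h_{\rm top}(f)$ measured in bits. Consider
$$x_i(k+1)=f(x_i(k))+u_i(k),$$
where any input that keeps the state in $\mathcal X$ is allowed. A protocol *$\epsilon$-synchronizes* these agents if its inputs vanish in unanimous runs and there is $k_0$ such that, in every run, $\|x_i(k)-x_j(k)\|\le\epsilon$ for all $k\ge k_0$.

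**Theorem 3.** *Under A1, $\epsilon$-synchronization is possible for every $\epsilon>0$ if $C>h_{\rm top}(f)$, and only if $C\ge h_{\rm top}(f)$.*

**Proof.** Suppose the unanimous runs from $x$ and $x'$ have the same record. Lemma 1 gives $\|f^j(x)-f^j(x')\|\le\epsilon$ for $k_0\le j\le k$. Partition $\mathcal X$ into finitely many sets on which each $f^j$ with $j<k_0$ varies by at most $\epsilon$. It follows that a set of points whose orbits are pairwise more than $\epsilon$ apart at some step up to $k$ has at most $M2^{\Gamma(k)}$ elements. Since $\epsilon$ is arbitrary, $h_{\rm top}(f)\le C$.

For sufficiency, take $a\in(h_{\rm top}(f),C)$. For large $\ell$ there are at most $2^{a\ell}$ reference points such that every orbit stays within $\epsilon/2$ of a reference orbit at steps $0,\dots,\ell$. During steps $b\ell,\dots,(b+1)\ell-1$, the agents test equality of the reference points that a fixed rule assigns to $f^{(b+1)\ell}(x_i(0))$.

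While the tests succeed, the inputs are zero, and test $b$ guarantees the required accuracy on $[(b+1)\ell,(b+2)\ell]$. If test $b$ is the first to fail, all agents use the input at step $(b+1)\ell$ to move to a prearranged point, and apply zero input afterwards. Thus $k_0=\ell+1$ works. ∎

## 4. Consensus Under Output Feedback

For linear agents, Theorem 1(b) remains true when each agent measures only a linear output through which all eigenvalues of modulus at least $\gamma$ are observable. Let $\Pi$ be the orthogonal projection whose kernel is the unobservable subspace. After $n$ steps with zero input, agent $i$ knows $\Pi x_i(0)$. It then runs Lemma 5 on this vector and evaluates (7) on a model of (3) started there. The delay changes only $M$. The remaining motion $A^k(I-\Pi)(x_i(0)-\bar x)$ is $O(d\gamma^k)$, so (6) holds with $\nu+(I-\Pi)\bar x$ in place of $\nu$.

We now turn to the uncertain agents (4).

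### 4.1 ESO-Based Protocol Design

Fix $0<\alpha<C\ln2/T$. Apply the refining version of Lemma 5 with $n=1$, $\delta=1$, $a_1=\alpha T/\ln2$ and $v_i=y_i(0)$. Hold its output constant between sampling times. The resulting signals are uniformly bounded and satisfy
$$|\xi_i(t)-\xi_j(t)|\le Me^{-\alpha t},\qquad \xi_i(t)\to\bar y:=\frac1N\sum_jy_j(0). \tag{8}$$

Choose $K$ so that $A_c=A_0+B_0K$ satisfies $\|e^{A_ct}\|\le Me^{-\alpha't}$ for some $\alpha'>\alpha$. The *linear counterpart* of agent $i$ is
$$\dot\varrho_i^\star=A_c(\varrho_i^\star-\xi_i\mathbf e_1),\qquad \varrho_i^\star(0)=\varrho_i(0). \tag{9}$$

To recover (9) we use an ESO (Han, 2009) with saturated feedback (Freidovich & Khalil, 2008) and a time-varying gain (Zhao & Guo, 2015). Choose $l_1,\dots,l_{r+1}$ so that $s^{r+1}+l_1s^r+\dots+l_{r+1}$ is Hurwitz, and put $\varepsilon(t)=\varepsilon_0e^{-\alpha t}$ with $0<\varepsilon_0<1$. The observer starts at zero and obeys
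$$\begin{aligned}
\dot{\hat\varrho}_{im}&=\hat\varrho_{i,m+1}+l_m\varepsilon^{-m}(y_i-\hat\varrho_{i1}),\qquad 1\le m<r,\\
\dot{\hat\varrho}_{ir}&=\hat\varrho_{i,r+1}+l_r\varepsilon^{-r}(y_i-\hat\varrho_{i1})+u_i,\\
\dot{\hat\varrho}_{i,r+1}&=l_{r+1}\varepsilon^{-r-1}(y_i-\hat\varrho_{i1}).
\end{aligned} \tag{10}$$
With $\hat\varrho_i=[\hat\varrho_{i1},\dots,\hat\varrho_{ir}]^{\rm T}$, the input is
$$u_i=\bar U\operatorname{sat}\left(\frac{K(\hat\varrho_i-\xi_i\mathbf e_1)-\hat\varrho_{i,r+1}}{\bar U}\right). \tag{11}$$
The observer error never enters the encoder, so the resolution of the encoder can tend to zero.

### 4.2 Convergence Analysis

**Theorem 4.** *Consider the agents (4) under A1–A3, and put $\alpha^*=C\ln2/T$.*

*(a) No protocol achieves output consensus with a rate $\alpha>\alpha^*$, even if the models and disturbances are known and each agent measures its full state.*

*(b) Let $0<\alpha<\alpha^*$ and $\epsilon\in(0,1)$. For a sufficiently large $\bar U$ and all sufficiently small $\varepsilon_0$, the protocol (10)–(11) has the following properties:*

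- *the agent states, observer states and inputs are bounded;*
- *$\|\varrho_i(t)-\varrho_i^\star(t)\|\le\epsilon e^{-\alpha t}$ for all $t\ge0$;*
- *output consensus is achieved with rate $\alpha$, and $y_i(t)\to\bar y$.*

**Proof.** (a) Fix the disturbances and the states $z_i(0)$. For $v\in I$, consider the run with $\varrho_i(0)=v\mathbf e_1$ for all $i$. If $v$ and $v'$ give the same record, then Lemma 1, (P1′) and (P2′) yield $|v-v'|\le3Me^{-\alpha kT}$. The length of $I$ is therefore at most $3M2^{\Gamma(k)}e^{-\alpha kT}$. Letting $k\to\infty$ gives $\alpha T\le C\ln2$.

(b) Fix an agent and omit its index. All constants below are independent of $\varepsilon_0$.

The solutions of (9) are uniformly bounded, say by $b$. Let $[0,t_1)$ be the maximal interval on which the closed-loop solution exists and $\|\varrho-\varrho^\star\|<1$. On this interval $\|\varrho\|\le b+1$, so by A2 and A3 the triple $(\varrho,z,\omega)$ stays in a fixed compact set. Choose $\bar U$ to bound, on this set, the modulus of the ideal input
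$$u^\circ=K(\varrho-\xi\mathbf e_1)-F(\varrho,z,\omega).$$
Since $|u|\le\bar U$ and $F$ is $C^1$, the derivative $\dot F$ along the solution is uniformly bounded on $[0,t_1)$.

Put $\varrho_{r+1}=F$ and $\eta_m=(\varrho_m-\hat\varrho_m)/\varepsilon^{r+1-m}$ for $1\le m\le r+1$. From (4) and (10),
$$\dot\eta=\varepsilon^{-1}E\eta+\alpha\operatorname{diag}\{r,r-1,\dots,0\}\,\eta+[0,\dots,0,\dot F]^{\rm T},$$
where $E$ is the Hurwitz matrix with first column $-[l_1,\dots,l_{r+1}]^{\rm T}$, ones on the superdiagonal and zeros elsewhere.

Let $P_0E+E^{\rm T}P_0=-I$ and $W=(\eta^{\rm T}P_0\eta)^{1/2}$. For some $c_1,c_2,c_3>0$, the upper right derivative satisfies
$$D^+W\le-(2c_1/\varepsilon-c_2)W+c_3.$$
Take $\varepsilon_0\le\min\{c_1/c_2,\,c_1/(2\alpha)\}$. Then $D^+W\le-c_1W/\varepsilon+c_3$, and
$$W(0)e^{-c_1t/\varepsilon_0}+(2c_3/c_1)\varepsilon(t)$$
is a supersolution of this inequality. Since $W(0)\le M\varepsilon_0^{-r}$, comparison gives
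$$\|\eta(t)\|\le M\varepsilon_0^{-r}e^{-c_1t/\varepsilon_0}+M\varepsilon_0e^{-\alpha t}. \tag{12}$$

The saturation in (11) is 1-Lipschitz and leaves $u^\circ$ unchanged. Hence $\tilde u=u-u^\circ$ satisfies $|\tilde u|\le\min\{2\bar U,M\|\eta\|\}$. By (12),
$$|\tilde u(t)|\le\phi(t)+M\varepsilon_0e^{-\alpha t},\qquad \phi(t)=\min\{2\bar U,\ M\varepsilon_0^{-r}e^{-c_1t/\varepsilon_0}\}.$$
Splitting the integral at $t_0=(r/c_1)\varepsilon_0\ln(1/\varepsilon_0)$ gives
$$\int_0^\infty e^{\alpha t}\phi(t)\,dt\le e^{\alpha t_0}\Big(2\bar Ut_0+\frac{M}{c_1/\varepsilon_0-\alpha}\Big),$$
which tends to zero as $\varepsilon_0\to0$.

Because $A_0\mathbf e_1=0$, the difference $\varrho-\varrho^\star$ obeys
$$\frac d{dt}(\varrho-\varrho^\star)=A_c(\varrho-\varrho^\star)+B_0\tilde u$$
with zero initial value. Therefore, on $[0,t_1)$,
$$e^{\alpha t}\|\varrho(t)-\varrho^\star(t)\|\le M\int_0^\infty e^{\alpha s}\phi(s)\,ds+\frac{M\varepsilon_0}{\alpha'-\alpha}.$$
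For small $\varepsilon_0$ the right side is at most $\epsilon<1$. The agent states are bounded on $[0,t_1)$, and by (12) so are the observer states. Hence $t_1=\infty$, which proves the first two properties.

By (8), (9) and $\alpha'>\alpha$, we have $\|\varrho_i^\star-\varrho_j^\star\|\le Me^{-\alpha t}$ and $\varrho_i^\star\to\bar y\mathbf e_1$. If all $\varrho_i(0)$ equal $v\mathbf e_1$, then $\xi_i\equiv v$ and $\varrho_i^\star\equiv v\mathbf e_1$. Together with the second property, these facts give (P1′), (P2′) and $y_i\to\bar y$. ∎

**Remark 4.** The rate $\alpha$ refers to the disagreement. The common output may approach $\bar y$ more slowly. As in Ran and Xie (2021), the design is semi-global: $\bar U$ and $\varepsilon_0$ depend on the initial set and on bounds for the uncertainty. The gain $1/\varepsilon(t)$ is unbounded, so part (b) relies on noise-free outputs.

## 5. Example

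**A ring of five agents.** Let each agent broadcast one of three symbols to its two neighbours. Then $\kappa(\mathcal G)=3$ and $C=\log27$. By Theorem 1, the agents $x_i(k+1)=\lambda x_i(k)+u_i(k)$ can reach exponential consensus if and only if $|\lambda|<27$. The protocols of Remark 2 require $|\lambda|<3$. Each agent receives one of only nine symbol pairs per step. So for $9<|\lambda|<27$, consensus is possible although no agent could reconstruct the free motion of a neighbour with bounded error.

**The pendulums of Ran and Xie (2021).** Their three-level design uses $T=0.015$ and a scaling factor $0.9881$. This corresponds to a decay rate of about $0.8$, down to a nonzero residual error. On any connected undirected graph, (2) and Theorem 4 give
$$\alpha^*\ge\frac{2\ln3}{0.015}>146$$
for the same alphabet and sampling period, with no residual error. Alternatively, the rate $0.8$ is achievable with any $T<2.74$. These figures compare asymptotic rates only, since our block lengths and constants $M$ are very large.

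**The critical rate.** The case $C=H_\gamma(A)$ cannot in general be added to Theorem 1(b). Take three integrators on a fixed directed ring with $q$-ary links, so that $C=2\log q$. Suppose consensus with factor $\gamma=q^{-2}$ were possible. For some $c_0>0$ and every $k$, we can choose at least $c_0q^{2k}$ initial values that are pairwise more than $3M\gamma^k$ apart.

Form a tripartite graph whose parts are the $q^k$ possible symbol sequences on the three links. The unanimous run from each chosen value contributes a triangle. Each of its edges joins the sequence one agent receives to the sequence that agent sends.

Suppose edges of agents 1, 2 and 3, contributed by values $v_1,v_2,v_3$, form a triangle. By the induction in Lemma 1, the run from $(v_1,v_2,v_3)$ reproduces these three sequences. Then (P1) and (P2) force $v_1=v_2=v_3$. Hence the contributed triangles are edge-disjoint, and every edge lies in exactly one triangle.

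Ruzsa and Szemerédi (1978) proved that a graph on $m$ vertices with this property has $o(m^2)$ edges. Ours has $3q^k$ vertices and at least $3c_0q^{2k}$ edges, a contradiction. The achievable factors below 1 on this ring are therefore exactly those with $\gamma>q^{-2}$.

## 6. Conclusion

For deterministic protocols that converge uniformly and preserve unanimous motion, a uniformly jointly strongly connected network has the same data-rate threshold as a single channel whose rate is its long-run two-way minimum cut. This determines the minimum data rate for stabilizable linear agents and the optimal output consensus rate for the uncertain agents (4). Three matters are not resolved here: networks that are not jointly strongly connected, broadcasts that are erased separately at different receivers, and the smallest transient constant attainable near the threshold.
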